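# Graduated Nonconvexity and a Square Root Law for $l_0$ Regularization with Full Rank Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated nonconvexity is a heuristic for minimizing a least squares loss plus a multiple of the number of nonzero variables. We determine how well it performs when the design matrix $A$ has full column rank. Let $\kappa$ be the largest squared column norm divided by the smallest eigenvalue of $A^TA$. We prove that a graduated method with a final rounding step comes within a factor $\sqrt\kappa$ of the global minimum, and that for every $\kappa>1$ achieving any smaller factor is NP-hard. For Gaussian noise of known variance, a second graduated method satisfies the oracle inequality of $l_0$ regularization up to a factor $O(\sqrt\kappa)$, whereas the Lasso can lose a factor of order $\kappa$. For prediction error and model size together, this order is the best possible in polynomial time unless NP = RP. For prediction error alone, the exponent $1/2$ is optimal under a hardness hypothesis for sparse principal component analysis.

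## Keywords

Sparse Model Estimation, $l_0$ Regularization, Graduated Nonconvexity, Oracle Inequality, Hardness of Approximation

## 1. Introduction

A standard way to select a small model is to minimize

$$F(x)=f(x)+\mu\|x\|_0, \tag{1.1}$$

where $\|x\|_0$ counts the nonzero components of $x\in\mathbb R^n$ and typically $f(x)=\frac12\|Ax-b\|^2$. Suppose that $b=Ax^*+w$, where $x^*$ has $k$ nonzero components and $w\sim N(0,\sigma^2I)$. With a suitable $\mu$ of order $\sigma^2\log n$, a global minimizer has squared prediction error $O(\sigma^2k\log n)$ for every $A$, see, e.g., [1] [2]. However, computing a best subset is NP-hard [3], and so are weak forms of approximation under stronger assumptions [4].

Coleman and Li [5] adapted the graduated nonconvexity method of Blake and Zisserman [6] to (1.1). Their method begins at the unpenalized minimizer and follows a family of continuous penalties whose height stays fixed while their width shrinks. They support it by experiments on random matrices with a prescribed condition number. They do not bound the distance to the global minimum or the error of the estimated model. We address both questions, measuring collinearity by

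$$\kappa=\kappa(A)=\frac{\max_j\|a_j\|^2}{\lambda_{\min}(A^TA)}, \tag{1.2}$$

where $a_j$ is the $j$th column of $A$. This number is finite when $A$ has full column rank, and it is at most the condition number of $A^TA$.

The earlier guarantees known to us lose at least a factor linear in such a parameter. The Lasso has prediction error $O(\kappa\sigma^2k\log n)$, and a restricted eigenvalue may replace $\lambda_{\min}$ in this bound [7]. In terms of restricted eigenvalues, Zhang, Wainwright and Jordan proved linear lower bounds for all convex separable penalties and for the worst local minimizer of nonconvex ones [8]. They proved a similar conditional bound for polynomial time estimators that return only $k$ variables [9]. Axiotis and Sviridenko [10] match the loss of the best $k$ variables using $k$ times a restricted condition number of variables. Lin, Mirrokni and Woodruff [11] recently showed, under the Small-Set Expansion Hypothesis, that no smaller power suffices for that task.

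We show that for problem (1.1) the correct factor is $\sqrt\kappa$, and that graduated nonconvexity attains it. In Section 2 we prove that a limiting form of the penalty family of [5], with any descent method and a final rounding step, gives $F(\hat x)\le\sqrt\kappa\,\min F$. In Section 3 we consider Gaussian noise of known variance. We graduate the piecewise linear penalty of [5], with the added rule that a variable is never penalized again once it has reached the flat part of the penalty. For every $A$ of full column rank and $k\ge1$, with high probability,

$$\|A(\hat x-x^*)\|^2+\sigma^2\log n\,\|\hat x\|_0\le C\sqrt\kappa\,\sigma^2k\log n. \tag{1.3}$$

At the cost of a factor $(2+\log\kappa)^2$, the number $\kappa$ can be replaced by one that measures only how well the coefficients of the true variables are determined.

Section 4 gives matching lower bounds. For every $\kappa>1$, it is NP-hard to approximate $\min F$ within any factor below $\sqrt\kappa$. Thus, unless P = NP, no polynomial time method improves on graduated nonconvexity in the worst case, even by a constant factor. The order of (1.3) is optimal in polynomial time unless NP = RP. If the model size is dropped from (1.3), the exponent $1/2$ remains optimal under an average-case hypothesis of the kind studied in [12] [13].

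Several ingredients are known. The penalty in Section 2 is the minimax concave penalty [14]. The first stage there is the perspective relaxation [15], and the last is the exact relaxation of [16]. The weighted $l_1$ steps in Section 3 follow [17] [18]. Our main reduction combines the quadratic form of [11], a Laplacian plus a ridge term, with the linear encoding of label cover in [19]. The main new tools are Lemma 3.1, which controls large Lasso coefficients even when the penalty is far below the noise level, and Lemma 4.1, which gives the exact hardness constant.

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural unless indicated, and $x_S$ is the restriction of $x$ to the index set $S$.

## 2. Approximation of the Global Minimum

In this section the loss need not be quadratic.

**Assumption 2.1.** The function $f$ is nonnegative, $f(x)-\frac\alpha2\|x\|^2$ is convex, and $t\mapsto f(x+te_j)-\frac\beta2t^2$ is concave for every $x$ and $j$. Here $0<\alpha\le\beta$, and we write $\kappa=\beta/\alpha$.

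For least squares with full column rank, this holds with $\kappa$ as in (1.2). For $\rho>0$ and $\gamma=\sqrt{2/\rho}$, define

$$g(z;\rho)=\begin{cases}1-\frac\rho2(|z|-\gamma)^2&\text{if }|z|\le\gamma,\\ 1&\text{otherwise,}\end{cases}\qquad P_\rho(x)=f(x)+\mu\sum_{j=1}^ng(x_j;\rho). \tag{2.1}$$

This is the limit of the family in [5, (3.6)] as its resolution parameter tends to infinity.

**Lemma 2.1.** *Suppose Assumption 2.1 holds. Then $P_\rho\le F$, and $P_\rho$ is convex when $\mu\rho\le\alpha$. In addition, $P_{\rho'}\le\sqrt{\rho'/\rho}\,P_\rho$ whenever $\rho'\ge\rho$.*

*Proof.* The first claim follows from $g(0;\rho)=0$ and $g\le1$. The function $g(z;\rho)+\frac\rho2z^2$ equals $\rho\gamma|z|$ for $|z|\le\gamma$ and $1+\frac\rho2z^2$ otherwise. Its slopes match at $\pm\gamma$, so it is convex, which gives the second claim.

Finally, $g(z;\rho)=\psi(\sqrt\rho\,|z|)$ for a concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Hence $\psi(cu)\le c\psi(u)$ for $c\ge1$. Since $f\ge0$, the last claim follows. □

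Let $\rho=\beta/\mu$. To *round* a vector $x$, visit its components in turn. Whenever $0<|x_j|<\gamma$, replace $x_j$ by $0$ or by $\gamma\,\mathrm{sign}(x_j)$, whichever gives the smaller value of $P_\rho$.

**Lemma 2.2.** *Suppose Assumption 2.1 holds. If $\hat x$ is obtained by rounding $x$, then $F(\hat x)\le P_{\beta/\mu}(x)$.*

*Proof.* As a function of one component, $P_{\beta/\mu}$ is concave on $[0,\gamma]$ and on $[-\gamma,0]$. Hence no replacement increases it. At the end every component is zero or has magnitude at least $\gamma$, so $F(\hat x)=P_{\beta/\mu}(\hat x)$. □

> **Algorithm 1.** Choose $\alpha/\mu=\rho_0\le\rho_1\le\dots\le\rho_T=\beta/\mu$.
>
> 1) Compute a minimizer $x^0$ of the convex function $P_{\rho_0}$.
>
> 2) For $t=1,\dots,T$, compute any $x^t$ with $P_{\rho_t}(x^t)\le P_{\rho_t}(x^{t-1})$.
>
> 3) Round $x^T$ to obtain $\hat x$.

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 1 returns a point with $F(\hat x)\le\sqrt\kappa\,\min F$. The same holds when all problems are restricted to $x\ge0$.*

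*Proof.* By Lemma 2.1, $P_{\rho_0}(x^0)\le\min F$ and

$$P_{\rho_t}(x^t)\le\sqrt{\rho_t/\rho_{t-1}}\;P_{\rho_{t-1}}(x^{t-1}).$$

These factors multiply to $\sqrt\kappa$. Now apply Lemma 2.2. Rounding preserves nonnegativity. □

For least squares, step 1) can be solved to any prescribed accuracy in polynomial time. An error $\delta$ in its objective adds at most $\sqrt\kappa\,\delta$ to the bound.

## 3. Graduated Non-Convexification with Noisy Data

Theorem 2.1 says little about estimation, because $\min F$ contains nearly all the energy of the noise. We now seek a guarantee in which the noise energy is not multiplied by $\sqrt\kappa$.

**Assumption 3.1.** The loss is $f(x)=\frac12\|Ax-b\|^2$, where $A$ has full column rank, $n\ge3$ and $\max_j\|a_j\|=1$. The data are $b=\bar b+w$, where $\bar b$ is an arbitrary fixed vector and $w\sim N(0,\sigma^2I)$.

We assess an estimate by the noise-free objective

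$$\bar F(x)=\tfrac12\|Ax-\bar b\|^2+\mu\|x\|_0,$$

and we write $\tau=\sigma^2\log n$. For an index set $S$, let $\kappa_S$ be the smallest number at least one such that

$$\|x_S\|^2\le\kappa_S\|Ax\|^2\quad\text{for all }x\in\mathbb R^n. \tag{3.1}$$

For nonempty $S$, this is the largest eigenvalue of the $S\times S$ block of $(A^TA)^{-1}$. It is at most $\kappa$, and it can be much smaller when the strong collinearities involve only variables outside $S$.

The piecewise linear penalty of [5] is $\mu\min(|z|/\gamma,1)$. We keep its height $\mu$ and halve its width $\gamma$ at each stage. Each stage minimizes a convex upper bound on the penalized loss, in which a set $U_t$ of *released* variables pays the constant price $\mu$.

> **Algorithm 2.** Let $T=\lceil\log_2\sqrt\kappa\,\rceil$, $\lambda_t=2^{t-T}\sqrt{2\mu}$ and $\gamma_t=\mu/\lambda_t$.
>
> 1) Compute the least squares solution $x^{LS}$ and set $U_0=\{j:|x^{LS}_j|\ge\gamma_0\}$.
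>
> 2) For $t=0,\dots,T$, let $x^t$ minimize $\frac12\|Ax-b\|^2+\lambda_t\sum_{j\notin U_t}|x_j|$, and set $U_{t+1}=U_t\cup\{j:|x^t_j|\ge\gamma_t\}$.
>
> 3) Round $x^T$, with $\beta=1$, to obtain $\hat x$.

In the early stages $\lambda_t$ can be far below $\sigma$. Then $x^t$ fits the noise and may be dense, so the usual analysis of the Lasso does not apply. We show that few variables are released nevertheless.

We use the following standard facts about $w$. If $G$ is $L$-Lipschitz, then for all $r\ge0$, see, e.g., [20],

$$\operatorname{Var}G\le L^2\sigma^2,\qquad \mathbb P\{G>\mathbb EG+L\sigma\sqrt{2r}\}\le e^{-r},\qquad \mathbb E\exp\frac{(G-\mathbb EG)^2}{4L^2\sigma^2}\le\sqrt2. \tag{3.2}$$

If $\phi$ is Lipschitz and continuously differentiable, the Maurey–Pisier inequality [21] gives

$$\mathbb E\,e^{\theta(\phi-\mathbb E\phi)}\le\mathbb E\exp\Big(\frac{\pi^2}{8}\theta^2\sigma^2\|\nabla\phi\|^2\Big). \tag{3.3}$$

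**Lemma 3.1.** *Suppose Assumption 3.1 holds and let $p$ be a fixed seminorm. Let $h(y)$ and $x(y)$ be the minimum value and the minimizer of $\frac12\|Ax-y\|^2+p(x)$. Then*

$$\|\bar b-A\,\mathbb Ex(b)\|^2\le2h(\bar b). \tag{3.4}$$

*Moreover, for every fixed vector $v$ and every $r\ge0$,*

$$\mathbb P\{h(b)-h(b-v)>2h(\bar b)+10\sigma^2r\}\le\sqrt2\,e^{-r}. \tag{3.5}$$

*Proof.* The function $h$ is the Moreau envelope of an even convex function. It is therefore even and convex, with $\nabla h(y)=y-Ax(y)$, and both $\nabla h$ and $y\mapsto Ax(y)$ are 1-Lipschitz. By symmetry, $\mathbb E\nabla h(w)=0$.

Let $H(y)=\mathbb E[h(y+w)-h(w)]$. For every $d\in\mathbb R^n$,

$$h(y+w)\le h(w+y-Ad)+p(d)\le h(w)+\langle\nabla h(w),y-Ad\rangle+\tfrac12\|y-Ad\|^2+p(d).$$

Taking expectations and minimizing over $d$ gives $H(y)\le h(y)$.

A convex function with a 1-Lipschitz gradient satisfies

$$h(y+w)-h(w)-\langle\nabla h(w),y\rangle\ge\tfrac12\|\nabla h(y+w)-\nabla h(w)\|^2.$$

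Hence

$$\mathbb E\|\nabla h(y+w)-\nabla h(w)\|^2\le2H(y). \tag{3.6}$$

Taking $y=\bar b$ and applying Jensen's inequality proves (3.4).

Now let $\phi(w)=h(\bar b+w)-h(\bar b-v+w)$ and $G=\|\nabla\phi\|$. Write $H_1=H(\bar b)$ and $H_2=H(\bar b-v)$. Then $\mathbb E\phi=H_1-H_2$, the function $G$ is 2-Lipschitz, and (3.6) gives $(\mathbb EG)^2\le4(H_1+H_2)$. For $\theta=1/(10\sigma^2)$,

$$\frac{\pi^2}{8}\theta^2\sigma^2G^2\le\frac\theta8G^2\le\theta(H_1+H_2)+\frac{(G-\mathbb EG)^2}{40\sigma^2}.$$

By (3.2) and (3.3),

$$\mathbb Ee^{\theta\phi}\le\sqrt2\,e^{\theta(H_1-H_2)+\theta(H_1+H_2)}\le\sqrt2\,e^{2\theta h(\bar b)}.$$

Markov's inequality gives (3.5). □

The bound (3.5) does not depend on the size of $v$. If a Lasso coefficient at penalty level $\lambda$ has magnitude at least $\gamma$, then subtracting $\pm\gamma a_j$ from the data lowers $h$ by at least $\lambda\gamma$. For pure noise, (3.5) shows that this is unlikely once $\lambda\gamma$ is a large multiple of $\tau$, however small $\lambda$ is. This is the statistical reason for keeping the height $\mu=\lambda_t\gamma_t$ fixed.

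For a fixed set $U$, let $h_{t,U}$ and $x_{t,U}$ be the functions in Lemma 3.1 for $p(x)=\lambda_t\sum_{j\notin U}|x_j|$.

**Lemma 3.2.** *Suppose Assumption 3.1 holds and fix a set $S$ of size $k$. With probability at least $1-n^{-2}$, the following hold for all $0\le t\le T$, all index sets $U,J$ and all $s\in\{0,\pm1\}^n$:*

$$h_{t,U}(b)-h_{t,U}(b-\gamma_tAs)\le2h_{t,U}(\bar b)+40\tau(|U|+\|s\|_0+t+1), \tag{3.7}$$

$$\|(x_{t,U}(b)-\mathbb Ex_{t,U}(b))_S\|^2\le9\kappa_S\tau(k+|U|+t+1), \tag{3.8}$$

$$\|x^{LS}-\mathbb Ex^{LS}\|_\infty^2\le10\kappa\tau, \tag{3.9}$$

$$\|\Pi_Jw\|^2\le15\tau(|J|+1). \tag{3.10}$$

*Here $\Pi_J$ is the orthogonal projection onto the span of the columns indexed by $J$.*

*Proof.* For (3.7), apply (3.5) with $r=4(|U|+\|s\|_0+t+1)\log n$. The failure probabilities sum to at most

$$\sqrt2\,\frac{n^{-4}}{1-n^{-4}}(1+n^{-4})^n(1+2n^{-4})^n\le2n^{-4}.$$

By (3.1), the map $y\mapsto x_{t,U}(y)_S$ is $\sqrt{\kappa_S}$-Lipschitz. The variance bound in (3.2), applied to each component, shows that the norm in (3.8) has mean at most $\sigma\sqrt{\kappa_Sk}$. The tail bound with $r=4(|U|+t+1)\log n$ then gives (3.8). The same tail bound with $r=4(|J|+1)\log n$ gives (3.10). Each component of $x^{LS}$ is Gaussian with variance at most $\kappa\sigma^2$, which gives (3.9).

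Each of these three families also fails with probability at most $2n^{-4}$, and $8n^{-4}\le n^{-2}$. □

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Let $0<\varepsilon\le1/2$ and $\mu\ge200\,\tau/\varepsilon$. Fix any $z\in\mathbb R^n$ and let $S$ be its support. With probability at least $1-n^{-2}$, Algorithm 2 returns a point with*

$$\bar F(\hat x)\le\frac{4000}{\varepsilon}\,\kappa^{\varepsilon}\,\kappa_S^{1/2-\varepsilon}\,\big(\bar F(z)+\mu\big). \tag{3.11}$$

*Proof.* We work on the event of Lemma 3.2. Let $k=|S|$ and $e=\bar b-Az$, and define

$$\Phi=\tfrac12\|e\|^2+\mu(k+1),\qquad E_t=\tfrac12\|e\|^2+\lambda_t\|z_{S\setminus U_t}\|_1,\qquad M_t=\mu(|U_t|+t+1).$$

Thus $\Phi=\bar F(z)+\mu$. Using $z$ as a trial point gives $h_{t,U_t}(\bar b)\le E_t$.

*The initial stage.* Let $d=\mathbb Ex^{LS}-z$. Then $\|d\|^2\le\kappa\|e\|^2$. Since $\gamma_0^2\ge\kappa\mu/2$, (3.9) gives $\|x^{LS}-z-d\|_\infty\le\gamma_0/2$.

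Every $j\in U_0\setminus S$ therefore has $|d_j|\ge\gamma_0/2$, so $|U_0\setminus S|\le8\|e\|^2/\mu$. Every $j\in S\setminus U_0$ has $|z_j|\le\frac32\gamma_0+|d_j|$, so

$$\lambda_0\|z_{S\setminus U_0}\|_1\le\tfrac32\mu k+\sqrt{2\mu k}\,\|e\|\le\tfrac52\mu k+\tfrac12\|e\|^2.$$

Hence

$$E_0\le\tfrac52\Phi,\qquad M_0\le16\Phi. \tag{3.12}$$

*The number of released variables.* Let $N=U_{t+1}\setminus U_t$. Let $s$ agree with the sign of $x^t$ on $N$ and vanish elsewhere. Using $x^t-\gamma_ts$ as a trial point gives

$$h_{t,U_t}(b-\gamma_tAs)\le h_{t,U_t}(b)-\mu|N|.$$

Since $40\tau\le\varepsilon\mu/5$, (3.7) yields $\mu|N|\le2E_t+\frac\varepsilon5(M_t+\mu|N|)$. Therefore

$$M_{t+1}\le\Big(1+\frac\varepsilon4\Big)M_t+3E_t+\Phi. \tag{3.13}$$

*The early stages.* Let $t_*=T-\lceil\log_2\sqrt{\kappa_S}\,\rceil$, so that $0\le t_*\le T$. For $t<t_*$ we have $\lambda_t^2\kappa_S\le2\mu$.

Apply (3.4) to each fixed set $U$, and combine it with (3.1) and (3.8) at $U=U_t$. Since $\|e\|\le\sqrt{2E_t}$, we obtain

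$$\|(x^t-z)_S\|\le\sqrt{\kappa_S}\Big(2\sqrt{2E_t}+3\sqrt{\varepsilon(\Phi+M_t)/200}\Big).$$

Components outside $U_{t+1}$ satisfy $|x^t_j|<\gamma_t$. Hence

$$\|z_{S\setminus U_{t+1}}\|_1\le k\gamma_t+\sqrt k\,\|(x^t-z)_S\|.$$

Multiplying by $\lambda_{t+1}=2\lambda_t$ gives

$$E_{t+1}\le2\Phi+8\sqrt{\Phi E_t}+\sqrt{\varepsilon\Phi(\Phi+M_t)}\qquad(t<t_*). \tag{3.14}$$

*The late stages.* Since $U_t\subseteq U_{t+1}$, we always have

$$E_{t+1}\le2E_t. \tag{3.15}$$

*Induction.* Let $q_t=(1+\varepsilon)^t$ for $t\le t_*$, and $q_t=2^{t-t_*}q_{t_*}$ afterwards. We claim that

$$E_t\le121\,q_t\Phi,\qquad M_t\le\frac{605}{\varepsilon}\,q_t\Phi. \tag{3.16}$$

This holds for $t=0$ by (3.12). Suppose that it holds for $t$. Then (3.13) gives

$$M_{t+1}\le\Big(\frac{605}{\varepsilon}+516\Big)q_t\Phi\le\frac{605}{\varepsilon}\,q_{t+1}\Phi.$$

If $t<t_*$, then (3.14) gives $E_{t+1}\le(2+88+25)q_t\Phi$. If $t\ge t_*$, we use (3.15). This proves (3.16).

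Since $t_*\le1+\frac12\log_2(\kappa/\kappa_S)$ and $2^{T-t_*}\le2\sqrt{\kappa_S}$,

$$q_T\le3\,(\kappa/\kappa_S)^\varepsilon\sqrt{\kappa_S}. \tag{3.17}$$

*The final estimate.* We have $\mu g(u;1/\mu)\le\min(\mu,\lambda_T|u|)$. By Lemma 2.2 and the optimality of $x^T$,

$$F(\hat x)\le h_{T,U_T}(b)+\mu|U_T|\le\tfrac12\|Az-b\|^2+\lambda_T\|z_{S\setminus U_T}\|_1+M_T.$$

Substituting $b=\bar b+w$ gives

$$\bar F(\hat x)\le E_T+M_T+\langle w,A(\hat x-z)\rangle.$$

Let $J$ be the union of the supports of $\hat x$ and $z$. By (3.10) and $30\tau\le\mu/2$,

$$\langle w,A(\hat x-z)\rangle\le2\|\Pi_Jw\|^2+\tfrac18\|A(\hat x-z)\|^2\le\tfrac12\bar F(\hat x)+\tfrac12\Phi.$$

Thus $\bar F(\hat x)\le2E_T+2M_T+\Phi$. Now (3.16) and (3.17) give (3.11). □

Suppose that $\bar b=Ax^*$, where $x^*$ has support $S$ of size $k\ge1$. Take $z=x^*$ and $\mu=200\,\tau/\varepsilon$. The choice $\varepsilon=1/2$ gives (1.3). The choice $\varepsilon=1/(2+\log\kappa)$ gives

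$$\|A(\hat x-x^*)\|^2\le C\sqrt{\kappa_S}\,(2+\log\kappa)^2\,\sigma^2k\log n. \tag{3.18}$$

For (1.3) alone, one could pass from $U_0$ directly to the last stage. The intermediate stages are what reduce the dependence on $\kappa$ in (3.18) to a logarithmic one.

The Lasso does not satisfy (1.3), as an example in the spirit of [8] shows. Let $A$ be block diagonal, with an identity block of size $n-k$ and $k/2$ blocks whose two columns are $(\pm\sqrt{1-\delta},\sqrt\delta)^T$, where $\delta=1/(2\kappa)$. Let $x^*$ vanish on the identity block and equal a large constant elsewhere.

For a fixed penalty level $\lambda\le\sigma$, the identity block contributes an expected squared error of order $(n-k)\sigma^2$. For $\lambda>\sigma$, the residual in each small block is the projection of its data onto $\{r:\sqrt{1-\delta}\,|r_1|+\sqrt\delta\,|r_2|\le\lambda\}$. It tends to $(0,\lambda/\sqrt\delta)$ as the constant grows, so these blocks contribute at least $\kappa k\sigma^2$ in the limit. When $n\ge2\kappa k$, the worst-case error is therefore at least of order $\kappa k\sigma^2$ for every $\lambda$.

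## 4. Computational Lower Bounds

We now show that the square root cannot be improved. We reduce from label cover.

An instance consists of a bipartite multigraph with edge set $\mathcal E$, two alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. There are $k$ left vertices, each of degree $\Delta$. A labeling assigns elements of $\Sigma$ to left vertices and elements of $\Sigma'$ to right vertices. It satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\eta$ [22] [23]. Taking disjoint copies and repeating all edges equally often does not change the value. We may therefore assume that $k$ is large and $\Delta$ is a perfect square.

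Introduce a block of variables $x_u\in\mathbb R^\Sigma$ for each left vertex $u$, and let $m_u$ be the sum of its components. For $e=(u,v)$, let $\pi_ex_u\in\mathbb R^{\Sigma'}$ be obtained by summing $x_u$ over the fibers of $\pi_e$. Let $\bar x_v$ be the average of $\pi_ex_u$ over the edges at $v$, and set

$$Q(x)=\frac1\Delta\sum_{e=(u,v)}\|\pi_ex_u-\bar x_v\|^2.$$

For parameters $\alpha,\theta>0$, define $A$, $b_0$ and $\mu$ by

$$\|Ax-b_0\|^2=Q(x)+\alpha\|x\|^2+\theta\sum_u(m_u-1)^2+\theta\Big(\sum_um_u-k\Big)^2,\qquad\mu=\frac\alpha2, \tag{4.1}$$

with one row of $A$ for each squared scalar term. Let $F$ be the objective (1.1) for these data.

We have $Q(x)\le\Delta^{-1}\sum_e\|\pi_ex_u\|^2$, and the right side equals one at every coordinate vector. Hence

$$\kappa(A)\le\frac{1+\alpha+2\theta}{\alpha}. \tag{4.2}$$

**Lemma 4.1.** *Fix $\alpha,\theta>0$ and $0<\delta<1$. There are $\eta>0$ and $k_0$, depending only on these three numbers, such that the following hold for $k\ge k_0$.*

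*(a) If the instance has value $1$, then $F(x)=\alpha k$ for some $x\ge0$.*

*(b) If the instance has value at most $\eta$, then $F(x)\ge(1-\delta)k\sqrt{\alpha(1+\alpha)}$ for all $x$.*

*Proof.* For (a), let $x$ be the indicator vector of a satisfying labeling. Only the term $\alpha\|x\|^2$ in (4.1) is nonzero, so $F(x)=\alpha k/2+\mu k=\alpha k$.

For (b), we may assume that $F(x)\le k\sqrt{\alpha(1+\alpha)}$. Constants in $O(\cdot)$ will depend only on $\alpha$ and $\theta$. With $s=\|x\|_0$, (4.1) and the Cauchy–Schwarz inequality give

$$s=O(k),\qquad\|x\|_1=O(k),\qquad\sum_um_u^2=O(k),\qquad\sum_um_u\ge k-O(\sqrt k). \tag{4.3}$$

Let $M=\eta^{-1/3}$ and let $S_u$ be the support of $x_u$. Call $u$ *short* if $|S_u|\le M$. For $e=(u,v)$, let $I_e$ be the indicator vector of $\pi_e(S_u)$ if $u$ is short, and zero otherwise. Let $\bar I_v$ be the average of $I_e$ over the edges at $v$.

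Label each $v$ by the position of a largest component of $\bar I_v$. Label each short $u$ with nonempty support by a uniformly random element of $S_u$, and label the other left vertices arbitrarily. The expected number of satisfied edges is at least $M^{-1}\sum_v\deg(v)\|\bar I_v\|_\infty$. Therefore

$$\sum_v\deg(v)\|\bar I_v\|_\infty\le M\eta\,|\mathcal E|.$$

Call $v$ *flat* if $\|\bar I_v\|_\infty\le1/M$. The vertices that are not flat carry at most a fraction $M^2\eta=1/M$ of the edges. By (4.3), the vertices that are not short carry a fraction $O(1/M)$.

Let $\mathcal E'$ consist of the edges joining a short vertex to a flat one. Applying the Cauchy–Schwarz inequality to the remaining edges gives

$$\frac1\Delta\sum_{(u,v)\in\mathcal E'}m_u\ge k-O(\sqrt k)-O(k/\sqrt M). \tag{4.4}$$

For $e=(u,v)\in\mathcal E'$ we have $m_u=\langle I_e,\pi_ex_u\rangle$. The left side of (4.4) thus equals

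$$\frac1\Delta\sum_{e\in\mathcal E'}\langle I_e,\pi_ex_u-\bar x_v\rangle+\frac1\Delta\sum_{v\text{ flat}}\deg(v)\langle\bar I_v,\bar x_v\rangle.$$

The first term is at most $\sqrt{sQ(x)}$, because $\Delta^{-1}\sum_e\|I_e\|^2\le s$. The second is at most $\|x\|_1/M$, because $\Delta^{-1}\sum_v\deg(v)\|\bar x_v\|_1\le\|x\|_1$.

For small $\eta$ and large $k$ it follows that $\sqrt{sQ(x)}\ge(1-\delta)k$. By (4.3), we also have $\sqrt s\,\|x\|\ge\sum_um_u\ge(1-\delta)k$. Hence

$$F(x)\ge\frac{(1+\alpha)(1-\delta)^2k^2}{2s}+\frac{\alpha s}{2}\ge(1-\delta)k\sqrt{\alpha(1+\alpha)}.\qquad\square$$

**Theorem 4.1.** *Fix $\kappa>1$ and $1\le c<\sqrt\kappa$. It is NP-hard to approximate the minimum of $\frac12\|Ax-b\|^2+\mu\|x\|_0$ within a factor $c$ on rational instances with $\kappa(A)\le\kappa$. This also holds under the constraint $x\ge0$.*

*Proof.* Choose $\alpha$ and $\theta$ to be squares of rational numbers with

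$$c^2<\frac{1+\alpha}{\alpha}<\frac{1+\alpha+2\theta}{\alpha}\le\kappa.$$

Choose $\delta$ with $(1-\delta)\sqrt{(1+\alpha)/\alpha}>c$. The instance (4.1) is rational, has polynomial size, and satisfies $\kappa(A)\le\kappa$ by (4.2). By Lemma 4.1, its minimum is at most $\alpha k$ in case (a) and exceeds $c\alpha k$ in case (b), with or without the constraint. □

Theorems 2.1 and 4.1 identify $\sqrt\kappa$ as the exact approximation threshold for every $\kappa>1$.

For estimation, a reduction must produce data of the form $Ax^*+w$ without knowing $x^*$. We achieve this by giving each variable many copies and hiding the active copy in the noise.

**Lemma 4.2.** *Fix $k$ disjoint index sets of size $q$, each with a prescribed sign. Let the random vector $\omega$ have one entry of that sign and of magnitude $a$ in each set, at independent uniform positions, and let it vanish elsewhere. Let $w\sim N(0,\sigma^2I)$ be independent of $\omega$. If $ke^{a^2/\sigma^2}/q\to0$, then the total variation distance between the laws of $\omega+w$ and $w$ tends to zero.*

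*Proof.* The likelihood ratio is a product of $k$ independent factors of the form

$$\frac1q\sum_j\exp\Big(\pm\frac{aw_j}{\sigma^2}-\frac{a^2}{2\sigma^2}\Big).$$

Its mean is one, and its second moment is $\big(1+(e^{a^2/\sigma^2}-1)/q\big)^k$, which tends to one. □

In the next theorem an estimator may be randomized. It is given rational $A$ and $\sigma$, the number $k$, and $b$ to polynomially many bits. Gaussian vectors at this precision can be simulated in polynomial time with negligible error in total variation.

**Theorem 4.2.** *Fix $\kappa>16$. Suppose that a polynomial time estimator satisfies*

$$\|A(\hat x-x^*)\|^2+\sigma^2\log n\,\|\hat x\|_0\le\tfrac1{36}\sqrt\kappa\,\sigma^2k\log n \tag{4.5}$$

*with probability at least $3/4$ whenever $\kappa(A)\le\kappa$, $\|x^*\|_0=k$ and $b=Ax^*+w$. Then* NP = RP.

*Proof.* Choose $\alpha,\theta,\delta$ as in Theorem 4.1 with $c=\frac12\sqrt\kappa$. Replace every left label by $q=k^2$ copies with the same images under the maps $\pi_e$. This does not change the value. Lemma 4.1 still applies, because its constants do not depend on the alphabets.

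For large $k$, the number of variables is $n=k^3|\Sigma|\le k^4$. Choose a rational $\sigma$ with $8\alpha\le\sigma^2\log n\le9\alpha$. Run the estimator on $b_0+w$, and accept if $F(\hat x)\le c\alpha k$, where $F$ is computed with $b_0$. In case (b) of Lemma 4.1 we never accept.

In case (a), fix a satisfying labeling and let $x^*$ select a uniformly random copy of each of its left labels. The vector $Ax^*-b_0$ equals $\sqrt\alpha\,x^*$ on the rows belonging to $\alpha\|x\|^2$ and vanishes on all other rows. Whenever (4.5) holds,

$$F(\hat x)\le\|A(\hat x-x^*)\|^2+\alpha k+\tfrac\alpha2\|\hat x\|_0\le\big(1+\tfrac14\sqrt\kappa\big)\alpha k\le c\alpha k.$$

On the input $Ax^*+w$ we would therefore accept with probability at least $3/4$.

Since $ke^{\alpha/\sigma^2}/q\le k^{-1/2}$, Lemma 4.2 shows that the law of this input is within total variation distance $o(1)$ of the law of $b_0+w$. Thus we accept with probability at least $1/2$ for large $k$. This solves an NP-hard problem with one-sided error. □

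Theorem 4.2 leaves open whether a dense estimator could predict better. To address this we use an average-case assumption, in the usual model of computation with real samples. Hypotheses of this type, with evidence from low degree polynomials, appear in [12] [13]. The regression of one coordinate on the others in the proof below is taken from those papers.

**Assumption 4.1** (sparse principal component analysis with a negative spike). For every $0<\delta<1/2$ there is a polynomial $p=p(k)\ge k^2$ with the following property. Let $v=(1,s)$, where $s$ is uniform among the vectors in $\{0,\pm1\}^p$ with $k$ nonzero entries. Given $d=\lfloor k^{2-\delta}\rfloor$ independent samples, no polynomial time test distinguishes $N(0,I)$ from $N(0,(I+vv^T)^{-1})$ with both error probabilities tending to zero.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, and fix $C>0$ and $0<\delta<1/2$. No polynomial time estimator satisfies*

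$$\|A(\hat x-x^*)\|^2\le C\,\kappa(A)^{1/2-\delta}\,\sigma^2k\log n$$

*with probability at least $1-n^{-2}$ for all $A$ of full column rank, all $k$, and all $x^*$ with $\|x^*\|_0=k$, where $b=Ax^*+w$.*

*Proof.* Suppose that such an estimator exists. Write the matrix of samples as $(\zeta,X)$, where $\zeta\in\mathbb R^d$ is its first column. Let $q=k^2$, $n=pq$ and $\sigma^2=3/2$. Draw independent vectors $\xi\sim N(0,I_d)$ and $w'\sim N(0,\sigma^2I_n)$. Run the estimator on

$$A=\begin{pmatrix}X\ \ X\ \cdots\ X\\ I_n\end{pmatrix},\qquad b=\begin{pmatrix}\zeta+\xi\\ w'\end{pmatrix},$$

where $X$ is repeated $q$ times. Let $\hat u$ consist of the first $d$ entries of $A\hat x$, and compute

$$Z=\frac{\langle\hat u,\zeta-\xi\rangle}{\|\hat u\|},$$

with $Z=0$ if $\hat u=0$.

If the samples come from $N(0,I)$, then $\zeta-\xi$ is independent of $(A,b)$. Conditionally on $\hat u$, the statistic $Z$ is then zero or has law $N(0,2)$.

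Under the other distribution, conditionally on $(X,s)$, the vector $\zeta$ has law $N(u,\frac12I)$ with $u=-\frac12Xs$. The entries of $u$ are independent centered Gaussians with variance $\frac12-\frac1{k+2}$. Let $x^*$ place each nonzero value $-s_j/2$ on a uniformly random copy of column $j$. Then $Ax^*=(u,x^*)$. By Lemma 4.2, the conditional law of $b$ is within total variation distance $o(1)$ of the law of $Ax^*+w$.

With probability tending to one, $\kappa(A)\le2d+1$, and hence

$$\|\hat u-u\|^2=O(d^{1/2-\delta}k\log k)=o(d).$$

In probability, both $\|u\|^2/d$ and $\langle u,\zeta-\xi\rangle/d$ tend to $1/2$, while $\|\zeta-\xi\|^2/d$ tends to $2$. Thus $Z/\sqrt d\to1/\sqrt2$. The test $Z>\sqrt d/2$ contradicts Assumption 4.1. □

## 5. Concluding Remarks

For designs of full column rank, the price of replacing global $l_0$ minimization by a polynomial time method is a factor $\sqrt\kappa$, unless P = NP. Graduated nonconvexity attains this factor because the slope of a penalty of fixed height grows only as the square root of its curvature. The fixed height also has a statistical role: once it is a large multiple of $\sigma^2\log n$, noise rarely pushes a variable onto the flat part of the penalty. This leads to an oracle inequality with a factor $O(\sqrt\kappa)$, where the Lasso can lose a factor of order $\kappa$.

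The results have three limitations. First, $\kappa$ involves the smallest eigenvalue of $A^TA$, and we make no claim under a restricted eigenvalue condition alone. Second, the upper bounds remain valid with the ordinary condition number of $A^TA$ in place of $\kappa$, but the lower bounds are proved only for (1.2). Third, the proof of Theorem 3.1 uses the rule that released variables stay released, and we do not know whether this rule can be removed.
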